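# The Best Possible Precision of Discretized Maximum Entropy Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Lee (2008) calculate a maximum entropy density by minimizing cross-entropy relative to a discrete measure on $n$ points. This paper finds how precise such a calculation can be. We fix an even number $m$ of power moments on the real line, and a compact convex set of Lagrange multipliers with nonempty interior, on which the leading multiplier ranges over $[-b,-a]$ with $a>0$. For the best $n$ points and positive weights, chosen before the moments are given, the worst-case error in the multipliers is $\exp\{-(\rho+o(1))n\}$ as $n\to\infty$. Here $\rho=\pi K(\delta)/K(\sqrt{1-\delta^2})$, where $K$ is the complete elliptic integral and $\delta$ is the smallest number such that an odd polynomial of degree less than $m$ maps $[\delta,1]$ into $[a,b]$. We also find the exact exponent of the equally weighted uniform grid on $(-M,M)$ with the best $M$. For fixed $a/b$ and large $m$, the two exponents behave like $\pi^2/(2\log m)$ and $\pi^2/(2m)$.

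## 1 Introduction

A maximum entropy (maxent) density with $m$ given power moments is proportional to $\exp\{\lambda_1x+\dots+\lambda_mx^m\}$. Calculating it means finding the multipliers $\lambda$ from the moments. Beyond the normal case this requires numerical integration, and the resulting algorithms have been studied by Zellner and Highfield (1988), Ormoneit and White (1999) and Wu (2003).

Kim and Lee (2008) replace Lebesgue measure by the empirical measure of $n$ uniform draws from $(-M,M)$. They argue that the multipliers are consistent as $n$ and $M$ grow, and report about four correct decimals from 500,000 draws. They also remark, without giving a rate, that a discretized uniform density does much better. We ask how far the method can be improved when the points and their weights are completely free.

Earlier work on discrete maxent problems gives upper bounds. Tanaka and Toda (2015) show that a quadrature formula keeps its order of accuracy when it is tilted to match given moments. King-Roskamp et al. (2026) obtain the parametric rate for a related problem with an empirical prior. Lower bounds for quadrature on the line are known for weighted Hardy spaces on a prescribed strip (Sugihara, 1997; Goda et al., 2024). They do not apply here, because the maxent integrands form only an $m$-parameter family, and none of them vanishes at any node.

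The closest work is that of Braess and Hackbusch (2005, 2009), who approximate $1/t$ and $1/\sqrt t$ on $[a,b]$ by exponential sums. The second problem corresponds to $m=2$ with $\lambda_1=0$. Our exponent for $m=2$ is the elliptic constant that appears there, which goes back to Zolotarev. For $m\ge4$ the lower-order multipliers change the exponent, and we know of no earlier determination of it.

The main new step is an explicit solution of the associated problem in potential theory, for every even $m$. The surrounding tools are classical. Test functions that vanish at the nodes go back to Bakhvalov (1967), optimal approximation through Blaschke products to Fisher and Micchelli (1980), and exact rates from equilibrium problems to Gonchar and Rakhmanov (1987). The odd polynomial in our answer is the best approximation of the sign function, which Eremenko and Yuditskii (2007) studied by conformal mapping.

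In Section 2, we relate the error in the multipliers to quadrature errors for entire functions. In Section 3, we prove the lower bound and construct measures that attain it. In Section 4, we compare the result with the uniform grid.

## 2 Cross-Entropy Minimization on $n$ Points

Let $m\ge2$ be even, $c(x)=(x,\dots,x^m)'$ and $\mathcal D=\{\lambda\in\mathbb R^m:\lambda_m<0\}$. For $\lambda\in\mathcal D$ put
$$Z(\lambda)=\int_{\mathbb R} e^{\lambda'c(x)}dx,\qquad d(\lambda)=\nabla\log Z(\lambda).$$
Then $e^{\lambda'c(x)}/Z(\lambda)$ is the maxent density with moments $d(\lambda)$.

Let $\nu$ be a measure with weights $w_i>0$ at finitely many real points $x_i$, and put $Z_\nu(\theta)=\sum_i w_ie^{\theta'c(x_i)}$. Cross-entropy minimization relative to $\nu$, with moments $d(\lambda)$, has the dual problem
$$\min_{\theta\in\mathbb R^m}\ \log Z_\nu(\theta)-\theta'd(\lambda).\tag{1}$$
Denote its solution by $\hat\lambda_\nu(\lambda)$. It does not change when $\nu$ is multiplied by a positive constant. Equal weights on a uniform sample give the estimator of Kim and Lee.

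Fix a compact convex set $U\subset\mathcal D$ with nonempty interior, and let $[a,b]$ be the range of $-\lambda_m$ on $U$. Define
$$\varepsilon(\nu)=\sup_{\lambda\in U}|\hat\lambda_\nu(\lambda)-\lambda|,\qquad \varepsilon_n=\inf\{\varepsilon(\nu):\nu\text{ has at most }n\text{ atoms}\},$$
with $\varepsilon(\nu)=\infty$ if (1) lacks a unique solution for some $\lambda\in U$. Thus $\nu$ may depend on $U$, but one $\nu$ must serve all moments in $d(U)$.

We write $R_\nu f=\int f\,d\nu-\int_{\mathbb R}f\,dx$. Constants $C$ may change from line to line. They may depend on $m$, $U$ and fixed auxiliary parameters, but never on $n$ or $\nu$.

**Proposition 1.** *Let $U'\subset\mathcal D$ be compact and contain $U$ in its interior. If $\varepsilon>0$ is small enough and $|R_\nu(x^je^{\lambda'c(x)})|\le\varepsilon$ for all $\lambda\in U'$ and $0\le j\le m$, then $\varepsilon(\nu)\le C\varepsilon$.*

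**Proof.** The hypothesis gives $|\nabla\log Z_\nu-\nabla\log Z|\le C\varepsilon$ on $U'$, and the Hessian of $\log Z$ is uniformly positive definite there. Hence, for a large constant $C_1$, the convex objective in (1) has a positive outward derivative on the sphere $|\theta-\lambda|=C_1\varepsilon$. Its minimizers form a nonempty convex set inside that sphere. If this set contained a segment, analyticity would make it contain a whole line. So it is a single point. $\square$

For the converse we use the two-constants theorem (see Ransford, 1995). Let $f$ be holomorphic with $|f|\le C$ in a disc $\Delta$, and let $|f|\le C\varepsilon$ on a real segment $S\subset\Delta$ with the same centre. Then $|f(\zeta)|\le C\varepsilon^{\omega(\zeta)}$, where $\omega$ is the harmonic measure of $S$ in $\Delta\setminus S$. We have $\omega(\zeta)\to1$ uniformly as $\zeta$ approaches $S$. Also, $\omega\to1$ on bounded sets as the radius of $\Delta$ grows.

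**Proposition 2.** *Let $a<a'<b'<b$ and $0<\eta<1$. There are $r\in(0,a')$ and $\varepsilon_0>0$ such that, if $\varepsilon(\nu)\le\varepsilon\le\varepsilon_0$, then after multiplying $\nu$ by a positive constant,*
$$|R_\nu(e^{\xi x-tx^m})|\le C\varepsilon^{1-\eta}\tag{2}$$
*for all complex $\xi$ and $t$ with $|\xi|\le1$ and $\operatorname{dist}(t,[a',b'])\le r$.*

**Proof.** Choose $a''\in(a,a')$ and interior points $\lambda^0,\lambda^1$ of $U$ with last coordinates $-a''$ and $-b'$. Let $U_0\subset\operatorname{int}U$ be the sum of the segment $[\lambda^0,\lambda^1]$ and a small closed cube centred at $0$.

Uniqueness in (1) requires at least $m+1$ atoms. So $\log Z_\nu$ has a positive definite Hessian, and $\hat\lambda_\nu$ is continuous. For $\theta\in U_0$, the map $\lambda\mapsto\theta+\lambda-\hat\lambda_\nu(\lambda)$ sends the ball $|\lambda-\theta|\le\varepsilon$ into itself. Brouwer's theorem gives a point $\lambda$ of this ball with $\hat\lambda_\nu(\lambda)=\theta$. Therefore
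$$\nabla\log Z_\nu(\theta)=\nabla\log Z(\lambda)=\nabla\log Z(\theta)+O(\varepsilon).$$
Normalize $\nu$ so that $Z_\nu(\lambda^0)=Z(\lambda^0)$. Integration along segments gives $|Z_\nu-Z|\le C\varepsilon$ on $U_0$.

On any compact set of complex $\lambda$ with $\operatorname{Re}\lambda_m<-a''$, we have $|e^{\lambda'c(x)}|\le Ce^{(\lambda^0)'c(x)}$ for all real $x$. Since the weights are positive, $Z_\nu-Z$ is bounded on that set, independently of $\nu$.

Fix $\lambda_m=-t$ with $t\in[a',b']$. The corresponding slice of $U_0$ contains a cube of fixed size. Apply the two-constants theorem to $\lambda_1,\dots,\lambda_{m-1}$ in turn, in large discs, to reach the point $(\xi,0,\dots,0,-t)$. Then apply it to $t$, in a disc that contains $[a',b']$ and has its closure in $\operatorname{Re}t>a''$. If the first discs are large enough and $r$ is small enough, each of the $m$ harmonic measures is at least $(1-\eta)^{1/m}$. This proves (2). $\square$

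Accuracy on this small family forces accuracy on an infinite-dimensional class. Define
$$H_{a,b}(x)=\max\{-a\operatorname{Re}x^m,\ -b\operatorname{Re}x^m\},\qquad x\in\mathbb C.$$

**Proposition 3.** *If (2) holds, then $|R_\nu f|\le C\varepsilon^{1-\eta}$ for every entire function $f$ with $|f(x)|\le\exp\{H_{a',b'}(x)+r|x|^m/2\}$ on $\mathbb C$.*

**Proof.** Write $f(x)=\sum_{j=0}^{m-1}x^jf_j(x^m)$ with $f_j$ entire. Each term is an average of unimodular multiples of the functions $f(e^{2\pi ik/m}x)$. Using the maximum principle for $|z|\le1$, we obtain
$$|f_j(z)|\le C\exp\Big\{\max_{\zeta\in[-b',-a']}\operatorname{Re}(\zeta z)+r|z|/2\Big\}.$$
Pólya's representation (Boas, 1954, Chapter 5) gives $f_j(z)=\frac1{2\pi i}\oint e^{\zeta z}B_j(\zeta)\,d\zeta$. The integral is over the curve at distance $r$ from $[-b',-a']$. The Borel transform is $B_j(\zeta)=\int f_j(z)e^{-\zeta z}dz$, taken along a ray from $0$ on which the displayed bound makes the integrand decay exponentially.

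Write a point of the curve as $\zeta=\zeta_0+re^{-i\phi}$, with $\zeta_0$ the nearest point of the segment. The ray $\arg z=\phi$ gives $|B_j(\zeta)|\le 2C/r$. Thus $f$ is a sum of $m$ contour integrals of the functions $x^je^{-tx^m}$, $t=-\zeta$, with bounded coefficients. By (2) and Cauchy's estimate in $\xi$, each of these functions has error at most $C\varepsilon^{1-\eta}$. Fubini's theorem completes the proof. $\square$

## 3 The Best Discrete Method of Calculating Maxent Density

For $0<a<b$, let $\delta$ be the smallest number in $(0,1)$ such that a real odd polynomial of degree less than $m$ maps $[\delta,1]$ into $[a,b]$. Put
$$\rho(a,b)=\frac{\pi K(\delta)}{K(\sqrt{1-\delta^2})},\qquad K(k)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-k^2\sin^2\phi}}.$$
We will show that $-n^{-1}\log\varepsilon_n\to\rho(a,b)$. We first record some standard facts about the extremal polynomial.

**Proposition 4.** *The number $\delta$ exists and is a continuous function of $a/b$. There are an odd polynomial $P$ of degree $m-1$ and points $\delta=s_0<s_1<\dots<s_{m/2}=1$ such that $P(s_k)=a$ for even $k$ and $P(s_k)=b$ for odd $k$. The zeros of $P'$ are exactly $\pm s_1,\dots,\pm s_{m/2-1}$, and $P'(0)>0$. Moreover,*
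$$a/b\le(m-1)\arcsin\delta.\tag{3}$$

**Proof.** For any $\delta\in(0,1)$, the functions $s,s^3,\dots,s^{m-1}$ form a Chebyshev system on $[\delta,1]$. Let $P_\delta$ be the unique best uniform approximation of $1$ from their span, with error $E(\delta)\in(0,1)$. The error alternates at $m/2+1$ points. Since $P_\delta'$ is even and has degree at most $m-2$, these points consist of $\delta$, $1$ and $m/2-1$ positive zeros of $P_\delta'$. These zeros and their negatives are all the zeros of $P_\delta'$. Hence $P_\delta$ increases on $[0,s_1]$, and $\delta$ is the first positive point at which it equals $1-E(\delta)$.

The function $E$ is continuous and nonincreasing. It is strictly decreasing, because equal errors would give the same polynomial by uniqueness, and hence the same $\delta$. Taking the polynomial $s$ shows that $E(\delta)\le1-\delta$. Bernstein's inequality for $P_\delta(\sin\phi)$ gives $1-E\le(1+E)(m-1)\arcsin\delta$. So $E$ decreases from $1$ to $0$. The required $\delta$ is the solution of $E(\delta)=(b-a)/(b+a)$, and $P=\frac{a+b}2P_\delta$. $\square$

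Both bounds rest on the following function.

**Proposition 5.** *Let $0<a<b$, $H=H_{a,b}$ and $\rho=\rho(a,b)$. There exist a continuous subharmonic function $u$ on $\mathbb C$, a probability measure $\sigma$ with bounded density on an interval $I=[-\ell,\ell]$, and a union $\Gamma$ of $2m$ closed radial half-lines disjoint from $\mathbb R$, such that $u$ and $\Gamma$ are symmetric about $\mathbb R$ and*

*(i) $H-\rho\le u\le H$ on $\mathbb C$, and $u=H$ on $\Gamma$;*

*(ii) $u=-\rho$ on $I$, and $u\le-\rho$ on $\mathbb R$;*

*(iii) $u-2L$ is harmonic in $\Omega=\mathbb C\setminus\Gamma$, where $L(y)=\int\log|y-x|\,d\sigma(x)$.*

**Proof.** *Step 1: a conformal map.* Put $e_k=\sqrt{1-s_k^2}$ and $e_{m-k}=-e_k$ for $0\le k\le m/2$, so that $1>e_0>\dots>e_m>-1$. For $v$ in the lower half-plane, let $s=\sqrt{1-v^2}$ with $\operatorname{Re}s>0$, and take the branch $\sqrt{v^2-e_0^2}\sim v$ at infinity. Values at real $v$ are limits from below. Define
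$$G(v)=P(s),\qquad \Pi(v)=vP'(s).$$
Then $\Pi$ is a polynomial of degree $m-1$ with zeros $e_1,\dots,e_{m-1}$ and positive leading coefficient, and $G'=-\Pi/s$. The function $G$ is real and monotone on each $[e_{k+1},e_k]$. Its value at $e_k$ is $a$ for even $k$ and $b$ for odd $k$.

With $A=\pi/K(e_0)$, put
$$z(v)=\frac{A}{\Pi(v)\sqrt{v^2-e_0^2}},\qquad y(v)=z(v)^{1/m}=C_0\prod_{k=0}^m(v-e_k)^{-\alpha_k}.$$
Here $C_0>0$, the powers are principal, $\alpha_0=\alpha_m=1/(2m)$, and the other $\alpha_k$ equal $1/m$. Since $\sum\alpha_k=1$, we have $0<\arg y<\pi$. The derivative $(\log y)'=-\sum\alpha_k/(v-e_k)$ has negative imaginary part on a convex domain, so $y$ is one-to-one.

The real points with $|v|>e_0$, together with $\infty$, are mapped onto $\mathbb R$. Those with $|v|\ge1$, together with $\infty$, are mapped onto $I=[-\ell,\ell]$, where $\ell=y(1)$. On $(e_{k+1},e_k)$ we have $\arg y=(k+\frac12)\pi/m$, while $\log|y|$ is strictly convex and tends to $+\infty$ at both ends. This interval therefore traces a radial half-line twice.

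It follows that $y$ maps the lower half-plane onto the upper half-plane minus $m$ such slits. Let $\Gamma$ consist of these slits and their conjugates. On $\Gamma$ we have $\operatorname{Re}y^m=0$, so $H=0$.

*Step 2: definition of $u$.* Let
$$\Psi(v)=\int_{e_0}^v\frac{dv}{s\sqrt{v^2-e_0^2}},\qquad F=-Gz-A\Psi .$$
Since $z\,dG=-A\,d\Psi$, we have
$$dF=-G\,dz.\tag{4}$$
The elliptic integral $\Psi$ maps the half-plane onto a rectangle. Its real part is $0$ on $[-e_0,e_0]$, equals $K(\delta)$ for real $|v|\ge1$, and lies between these values everywhere. The height of the rectangle is $|\Psi(1)-\Psi(-1)|=2K(e_0)$. Note that $AK(\delta)=\rho$.

Set $u(y)=\operatorname{Re}F$, and extend it by $u(\bar y)=u(y)$. On the slits $G$ is real and $z$ is imaginary, so $u=0$ from both sides. Thus $u$ is continuous on $\mathbb C$ and equals $H$ on $\Gamma$.

For real $|v|\ge1$, $G$ is imaginary and $z$ is real, and $Gz\to0$ at infinity. Hence $u=-\rho$ on $I$. For $e_0<|v|<1$ we have $G>0$, so by (4) $u$ decreases as the real point $y$ moves away from $I$. This proves (ii).

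*Step 3: the Laplacian of $u$.* By (4), the upward normal derivative of $u$ on $\mathbb R$ is $my^{m-1}\operatorname{Im}G$, which vanishes outside $I$. For $v>1$ we have $y>0$ and $G=i\int_0^{|s|}P'(i\tau)\,d\tau$. Here $P'(i\tau)>0$, because $P'$ is even, has only real zeros and is positive at $0$. For $v<-1$, both $y^{m-1}$ and $\operatorname{Im}G$ change sign. The normal derivative is therefore nonnegative on $I$. It is bounded, since $y=O(1/v)$ and $G=O(v^{m-1})$ at infinity.

The measure $\Delta u/(2\pi)$ on $I$ has density $\pi^{-1}$ times this derivative. By the Cauchy–Riemann equations and $G(\pm1)=0$, its mass is
$$\pi^{-1}A\,|\Psi(1)-\Psi(-1)|=2.$$
Calling this measure $2\sigma$ gives (iii).

Now take a point of the $k$th slit other than its tip. It has two preimages in $(e_{k+1},e_k)$. At the one nearer to $e_k$ we have $(\log y)'>0$, so moving $v$ downward decreases $\arg y$. This preimage therefore belongs to the side that faces the sector
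$$\Sigma_k=\{y:|\arg y-k\pi/m|<\pi/(2m)\},$$
in which $\operatorname{Re}z$ has the sign $(-1)^k$. By the monotonicity of $G$ and its values at the $e_k$, the value of $G$ is smaller on the side $\operatorname{Re}z>0$ than on the side $\operatorname{Re}z<0$.

In the local coordinate $z=y^m$, equation (4) gives $\partial u/\partial\operatorname{Re}z=-G$ on the slit. This derivative jumps upward across the slit, so $u$ is subharmonic there. The finitely many exceptional points are removable because $u$ is continuous.

*Step 4: comparison with $H$.* Let $y$ lie in $\Sigma_k$ and in the upper half-plane. By (4), $\operatorname{Re}(y\,dF/dy)=-m\operatorname{Re}(Gz)=m(u+A\operatorname{Re}\Psi)$. Consequently
$$\frac{d}{d\tau}\big[\tau^{-m}u(\tau y)\big]=m\tau^{-m-1}A\operatorname{Re}\Psi\in[0,\ m\tau^{-m-1}\rho],$$
where $\Psi$ is evaluated at the preimage of $\tau y$. As $\tau\to\infty$ this preimage tends to $e_k$, so $\tau^{-m}u(\tau y)\to-G(e_k)\operatorname{Re}y^m=H(y)$. Integration from $1$ to $\infty$ gives $0\le H(y)-u(y)\le\rho$. Continuity and symmetry complete the proof of (i). $\square$

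We can now prove the lower bound. It applies to every $\nu$, and so to every realization of a random sample. We use Theorem 4.4.2 of Hörmander (1990): if $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial h=f$ has a solution with
$$\int_{\mathbb C}|h|^2e^{-\varphi}(1+|y|^2)^{-2}\le\int_{\mathbb C}|f|^2e^{-\varphi}.\tag{5}$$
The solution that minimizes the left side depends linearly on $f$.

**Theorem 6.** *As $n\to\infty$, $\varepsilon_n\ge\exp\{-(\rho(a,b)+o(1))n\}$.*

**Proof.** Fix $a<a'<b'<b$ and $0<\eta<1$. Apply Proposition 5 to $(a',b')$, and write $H=H_{a',b'}$, $\rho'=\rho(a',b')$ and $N=(1+\eta)n$. The domain $\Omega$ is star-shaped, so there is a holomorphic function $W$ on $\Omega$ with $\operatorname{Re}W=u/2-L$.

For a complex polynomial $q$ of degree at most $n$, put $\|q\|=\max_I|q|e^{-NL}$. Let $g$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. The function $\log|q|-NL+(N-n)g$ is subharmonic off $I$ and bounded above near infinity. The maximum principle gives
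$$|e^{NW}q|\le\|q\|\,e^{Nu/2-\eta ng}\quad\text{on }\Omega.\tag{6}$$

Fix a smooth function $\chi$ with compact support in $\Omega$ that equals $1$ near $I$. On the support of $\bar\partial\chi$ we have $\eta ng\ge c_0N$ for a constant $c_0>0$. Let $h_q$ be the minimal solution in (5) with $\varphi=Nu$ and $f=e^{NW}q\,\bar\partial\chi$. By (6), its weighted norm is at most $Ce^{-c_0N}\|q\|$. The function
$$E_q=\chi e^{NW}q-h_q$$
is entire and depends linearly on $q$.

Let $\nu$ have at most $n$ atoms $x_i$. The polynomials $q$ form a space of dimension $n+1$, so we can choose $q$ with $\|q\|=1$ and $E_q(N^{-1/m}x_i)=0$ for all $i$. By (5) and (6),
$$\int_{\mathbb C}|E_q|^2e^{-Nu}(1+|y|^2)^{-2}\le C.\tag{7}$$
On the disc of radius $N^{-1}(1+|y|)^{1-m}$ about $y$, the function $NH$ varies by a bounded amount. Since $u\le H$, the submean inequality and (7) give
$$|E_q(y)|^2\le CN^2(1+|y|)^{2m+2}e^{NH(y)},\qquad y\in\mathbb C.\tag{8}$$

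Next take a fixed neighbourhood of $I$ on which $\chi=1$ and $u\le-\rho'+\min(\eta,c_0)$. There $h_q$ is holomorphic, and the submean inequality gives $|h_q|\le Ce^{-c_0N/2}e^{-N\rho'/2}$ on $I$. On the other hand, $\max_I|e^{NW}q|=e^{-N\rho'/2}$ by (ii). Hence $\max_I|E_q|\ge\frac12e^{-N\rho'/2}$ for large $n$.

By (7) and Cauchy's estimate, $|E_q'|\le Ce^{-N(\rho'-\eta)/2}$ on $I$. So $|E_q|\ge\frac14e^{-N\rho'/2}$ on an interval of length at least $C^{-1}e^{-N\eta/2}$, and
$$\int_{\mathbb R}|E_q(y)|^2dy\ge C^{-1}e^{-N(\rho'+\eta)}.\tag{9}$$

Finally, let $f(x)=E_q(y)\overline{E_q(\bar y)}$ with $y=N^{-1/m}x$. This entire function vanishes at the atoms of $\nu$, so $|R_\nu f|=\int_{\mathbb R}f\,dx$ however $\nu$ is normalized. By (8) and $NH(y)=H(x)$, the function $f/(CN^2)$ satisfies the growth condition of Proposition 3. If $\varepsilon(\nu)\le\varepsilon_0$, then Propositions 2 and 3 and (9) give
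$$e^{-N(\rho'+\eta)}\le CN^2\,\varepsilon(\nu)^{1-\eta}.$$
Thus $\limsup_n(-n^{-1}\log\varepsilon_n)\le(1+\eta)(\rho'+\eta)/(1-\eta)$. Let $\eta\to0$, $a'\to a$ and $b'\to b$, and use the continuity of $\rho$. $\square$

The same function $u$ yields measures that attain this bound. Fix $0<a'<a$, $b'>b$ and $\eta>0$. Apply Proposition 5 to $(a',b')$, again writing $H=H_{a',b'}$ and $\rho'=\rho(a',b')$. Choose $J=[-T_0,T_0]\supset I$ with $a'T_0^m\ge\rho'$.

For large $T$, let $\Omega_T=\Omega\cap\{|y|<T\}$. Let $g_T$ be its Green function, and let $\omega_T$ be the harmonic measure of the circular part of its boundary. Since $\Omega$ omits a half-line, $\omega_T\to0$ uniformly on $J$ as $T\to\infty$. Fix $T$ with $\rho'\omega_T\le\eta$ on $J$, and put
$$V(y)=u(y)+2\int g_T(y,x)\,d\sigma(x)+\rho'\omega_T(y).$$
By (iii), $V$ is harmonic in $\Omega_T$. By (i), its boundary values are at least $H$, both on the slits and on the circle. Since $H$ is subharmonic,
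$$H\le V\quad\text{in }\Omega_T.\tag{10}$$

Both $L$ and $g_T(y,\zeta)+\log|y-\zeta|$ are continuous. We can therefore fix a small $\tau>0$ such that
$$\int g_T(y,x+i\tau)\,d\sigma(x)\ge\int g_T(y,x)\,d\sigma(x)-\eta,\qquad y\in J.\tag{11}$$
Let $\psi$ map $\Omega_T$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$. It is real and increasing on $J$.

**Algorithm 1.** *For $n\ge2$, construct a measure $\nu_n$ as follows.*

1. *Let $\xi_1,\dots,\xi_{n-1}$ be the $k/n$ quantiles of $\sigma$. Put $\beta_k=\psi(\xi_k+i\tau)$ and $D(w)=\prod_k(1-\beta_kw)(1-\bar\beta_kw)$.*
2. *Take the image under $\psi$ of the measure $e^{nV(y)}D(\psi(y))^{-1}dy$ on $J$. Let $\psi(y_i)$ and $\mu_i>0$ be the nodes and weights of its $n$-point Gauss formula.*
3. *Let $\tilde\nu_n$ give the weight $\mu_iD(\psi(y_i))e^{-nV(y_i)}$ to $y_i$. Obtain $\nu_n$ by multiplying both the points and the weights by $n^{1/m}$.*

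**Theorem 7.** *The measures of Algorithm 1 satisfy $\varepsilon(\nu_n)\le\exp\{-(\rho'-3\eta-o(1))n\}$. Consequently,*
$$\lim_{n\to\infty}-\frac1n\log\varepsilon_n=\rho(a,b)=\frac{\pi K(\delta)}{K(\sqrt{1-\delta^2})}.$$

**Proof.** Let $U'$ be a compact neighbourhood of $U$ on which $a'\le-\lambda_m\le b'$. For $\lambda\in U'$ and $0\le j\le m$, regard $x^je^{\lambda'c(x)}$ as a function $f$ of $y=n^{-1/m}x$. Then
$$|f(y)|\le\exp\{nH(y)+Cn^{1-1/m}(1+|y|)^{m-1}\}.$$
The integral of $|f|$ over $\mathbb R\setminus J$ is therefore at most $e^{-n\rho'+o(n)}$.

Let $\Phi$ be holomorphic in $\Omega_T$ with real part $V$. By symmetry, we can take it real on $J$. By (10), $f=e^{n\Phi}\,\phi\circ\psi$, where $\phi$ is holomorphic in the unit disc and $|\phi|\le e^{o(n)}$, uniformly in $\lambda$ and $j$.

The Blaschke product $B(w)=\prod_k(w-\beta_k)(w-\bar\beta_k)/D(w)$ has degree $2n-2$ and is positive on $(-1,1)$. In the Hardy space $H^2$ of the disc, the orthogonal complement of $BH^2$ consists of the functions $q/D$ with $\deg q\le2n-3$. Hence
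$$\phi=q/D+B\phi_1,\qquad\|\phi_1\|_{H^2}\le\|\phi\|_{H^2}.$$
In particular, $|\phi_1|\le e^{o(n)}$ on the fixed compact set $\psi(J)$.

By construction, $\tilde\nu_n$ integrates $e^{nV}(q/D)\circ\psi$ exactly over $J$ whenever $\deg q\le2n-1$. This covers the first term of $f$. It also covers the positive function $e^{nV}B\circ\psi$, which bounds the second term up to a factor $e^{o(n)}$. Since the weights are positive and the nodes lie in $J$,
$$\Big|\int f\,d\tilde\nu_n-\int_Jf\,dy\Big|\le e^{o(n)}\int_Je^{nV}B(\psi(y))\,dy.$$
Uniformly on $J$,
$$\frac1n\log B(\psi(y))=-\frac2n\sum_kg_T(y,\xi_k+i\tau)\to-2\int g_T(y,x+i\tau)\,d\sigma(x).$$
By (11), the choice of $T$ and (ii), the last integrand $e^{nV}B\circ\psi$ is at most $e^{n(-\rho'+3\eta+o(1))}$.

Proposition 1 now gives the first claim. Letting $\eta\to0$, $a'\to a$ and $b'\to b$, and using Theorem 6, gives the second. $\square$

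## 4 The Performance of the Uniform Grid

We now evaluate the refinement that Kim and Lee mention. Let $\nu_{n,M}$ put the weight $h=2M/n$ at the midpoints of the $n$ equal cells of $(-M,M)$. Put
$$m^*=\frac m{m-1},\qquad\vartheta=\frac{\pi}{2(m-1)},\qquad\beta=(m-1)m^{-m^*}\sin\vartheta,$$
$$\gamma(a,b)=\frac\pi m\big((m-1)\sin\vartheta\big)^{1-1/m}\Big(\frac ab\Big)^{1/m}.$$

The upper bound below is the usual balance between truncation and aliasing (Trefethen and Weideman, 2014). For the lower bound we use the classical saddle point formula (see Boyd, 2014). As $\xi\to+\infty$, with a constant $C_m>0$,
$$\int e^{-x^m+i\xi x}dx=C_m\,\xi^{-\frac{m-2}{2m-2}}e^{-\beta\xi^{m^*}}\Big\{\cos\big(\beta\xi^{m^*}\cot\vartheta-\tfrac{m-2}2\vartheta\big)+o(1)\Big\}.\tag{12}$$

**Theorem 8.** *As $n\to\infty$, $\inf_{M>0}\varepsilon(\nu_{n,M})=\exp\{-(\gamma(a,b)+o(1))n\}$.*

**Proof.** Put $\kappa=2\pi/h=\pi n/M$, and define
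$$X(t)=tM^m,\qquad Y(t)=\beta\kappa^{m^*}t^{-1/(m-1)}.$$
For any $0<a'<b'$ and any $M$,
$$X(a')^{1/m}\,Y(b')^{1-1/m}=\gamma(a',b')\,n.\tag{13}$$

*Upper bound.* Take $a'<a$, $b'>b$ and $U'$ as in Theorem 7, and let $f=x^je^{\lambda'c(x)}$. Choose $M$ with $X(a')=Y(b')$. Extending the grid to the infinite lattice changes $\int f\,d\nu_{n,M}$ by at most $e^{-X(a')+o(n)}$.

By Poisson summation, the error of the infinite lattice is at most $\sum_{k\ne0}|\hat f(k\kappa)|$, where $\hat f(\xi)=\int f(x)e^{i\xi x}dx$. On the line $\operatorname{Im}x=\tau>0$ we have $-\operatorname{Re}x^m=-\tau^m\cos(m\phi)/\sin^m\phi$, where $\phi=\arg x$. The critical points satisfy $\cos((m-1)\phi)=0$, so the maximum is $\tau^m/\sin^{m-1}\vartheta$. Shift the Fourier integrals to $\operatorname{Im}x=\pm\tau$, with $\tau=(\kappa/(mb'))^{1/(m-1)}\sin\vartheta$, which has order $n^{1/m}$. The sum is then at most
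$$\exp\{b'\tau^m/\sin^{m-1}\vartheta-\kappa\tau+o(n)\}=e^{-Y(b')+o(n)}.$$
Now use (13) and Proposition 1, and let $a'\to a$ and $b'\to b$.

*Lower bound.* Take $a<a'<b'<b$ and $0<\eta<1$. It suffices to consider sequences of grids with $\varepsilon=\varepsilon(\nu_{n,M})\to0$. By (2) and the continuity theorem for moment generating functions, multiples of $e^{-a'x^m}\nu_{n,M}$ converge weakly to $e^{-a'x^m}dx$. This forces $M\to\infty$ and $h\to0$. Write
$$S(t)=\frac{\int e^{-tx^m}d\nu_{n,M}}{\int e^{-tx^m}dx}=1+S_1(t)-S_2(t),$$
where $S_1$ is the relative error of the infinite lattice and $S_2$ comes from its points outside $(-M,M)$. Uniformly on $[a',b']$,
$$S_2(t)=e^{-(1+o(1))X(t)},\qquad|S_1(t)|\le e^{-(1+o(1))Y(t)}.$$
The second bound follows from Poisson summation and (12) at $\xi=|k|\kappa t^{-1/m}$. The terms $k=\pm1$ are equal, and the others have larger exponents. So the second bound is an equality wherever the cosine for $k=1$ is $\pm1$, and this happens at some $t_1\le b'$ with $t_1\to b'$.

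Let $\Theta=\min\{X(a'),Y(b')\}$ and $t_0=(a'+b')/2$. Note that $X$ increases and $Y$ decreases in $t$. Hence, for a fixed $c_1>0$ and large $n$, each of $S_1(t_0)$, $S_2(t_0)$, $S_1(a')$ and $S_2(t_1)$ is at most $e^{-(1+c_1)\Theta}$ in absolute value. One of $S_2(a')$ and $|S_1(t_1)|$ equals $e^{-(1+o(1))\Theta}$. The oscillation of $S$ on $[a',b']$ is therefore at least $e^{-(1+o(1))\Theta}$.

By (2), a constant multiple of $S$ is $1+O(\varepsilon^{1-\eta})$ on $[a',b']$. Since $S\to1$, the oscillation of $S$ is at most $C\varepsilon^{1-\eta}$. Finally, $\Theta\le\gamma(a',b')n$ by (13). Let $\eta\to0$, $a'\to a$ and $b'\to b$. $\square$

The ratio $\rho/\gamma$ is the asymptotic factor by which the grid needs more points than the best measure for the same precision. It is unbounded in the number of moments.

**Proposition 9.** *For fixed $a/b\in(0,1)$, as $m\to\infty$ through even values,*
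$$\rho\sim\frac{\pi^2}{2\log m},\qquad\gamma\sim\frac{\pi^2}{2m}.$$

**Proof.** The formula for $\gamma$ is immediate. Jackson's theorem, applied to the odd function $\max\{-1,\min\{1,s/\delta\}\}$, gives $(b-a)/(b+a)=E(\delta)\le C/(m\delta)$ with an absolute constant $C$. Together with (3), this shows that $\delta$ has exact order $1/m$. As $\delta\to0$, we have $K(\delta)\to\pi/2$ and $K(\sqrt{1-\delta^2})\sim\log(1/\delta)$. $\square$

For $m=2$ we have $\delta=a/b$. For $m=4$, Proposition 4 shows that $P$ is a multiple of $(1+\delta+\delta^2)s-s^3$, so
$$\frac ab=\frac{3\sqrt3\,\delta(1+\delta)}{2(1+\delta+\delta^2)^{3/2}}.$$
The table gives the exponents for $b=2a$. It includes four and ten moments, the two cases in the experiments of Kim and Lee. The inequalities in the last row come from (3).

| $m$ | $\delta$ | best exponent $\rho$ | grid exponent $\gamma$ |
|---|---|---|---|
| 2 | 0.500 | 2.46 | 1.11 |
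| 4 | 0.227 | 1.73 | 0.90 |
| 10 | $>0.055$ | $>1.15$ | 0.44 |

## 5 Conclusion

For a fixed even number of power moments and a compact convex set of multipliers with nonempty interior and negative leading coordinate, cross-entropy minimization on $n$ points can recover the multipliers with geometrically small error. No choice of points and positive weights has a better worst-case exponent than $\rho$, and this exponent is attained. It depends on the set of multipliers only through the ratio of the extreme values of the leading one. The equally weighted uniform grid also converges geometrically, but for a fixed ratio and large $m$ its exponent is smaller by a factor asymptotic to $m/\log m$.

These results are asymptotic in $n$ with $m$ and $U$ fixed, and we have not bounded the $o(1)$ terms. Algorithm 1 requires a conformal map and has not been tested numerically. How much of the gain is available at moderate $n$ remains open.
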